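# Dimension-Free Fast Rates for Exp-concave Empirical Risk Minimization, with Nearly Sharp Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized Empirical Risk Minimization (ERM) with smooth exp-concave losses, for which Koren and Levy proved an expected excess loss of $O(d/n)$ in $d$ dimensions. We show that with probability $1-\delta$ the same estimator has excess loss $O\big((d_\lambda+\log\frac1\delta)\log\frac1\delta\,/\,n\big)$, where $d_\lambda\le d$ is the effective dimension of the gradients at a single point. The bound involves neither $d$ nor $\log n$, and it needs no linear structure in the loss. The product $d_\lambda\log\frac1\delta$ and the term $\log^2\frac1\delta$ are both necessary, up to factors of $\log d_\lambda$ and $\log\log\frac1\delta$ respectively. Scaling the regularizer by a factor of order $\log\frac1\delta$ removes them and gives the rate $O\big((d_\lambda+\log\frac1\delta)/n\big)$.

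## 1 Introduction

Exp-concavity is the curvature condition behind $1/n$ rates in regression, portfolio selection and many other learning problems. Koren and Levy [14] showed that such rates do not require an online algorithm. For smooth exp-concave losses in $d$ dimensions, ERM with a regularizer of magnitude $1/n$ has expected excess loss $O(d/n)$. They asked whether a fast rate also holds with high probability.

The known answers for general losses rest on uniform convergence, and they pay for the full dimension. Yet $d$ may be far larger than $n$ while the gradient noise occupies only a few directions. For linear models, it is well understood that an *effective dimension* then replaces $d$. For general losses, uniform convergence can fail in high dimension [18], and uniform stability gives no rate when the regularization is of order $1/n$.

In this paper we bound the tails of regularized ERM in terms of the effective dimension, for all smooth exp-concave losses and every level of regularization. We also show that the tails differ from the familiar additive form. Under light regularization the confidence term *multiplies* the effective dimension, even for least squares with vector outputs. The additive form returns once the regularizer is scaled by $\log(1/\delta)$, and nearly this much scaling is needed.

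Our analysis extends average stability from one discarded instance to $k\approx\log(1/\delta)$ of them. The $k$-th moment of the excess loss is controlled by an average, over all $k$-subsets of a larger sample, of a product of held-out losses. We bound this average deterministically. Local norms show that a subset can move the minimizer only if its gradients are long or aligned, and a theorem of Park and Pham [16] lets us count such subsets.

### 1.1 Related Work

Mehta [15] and Yang et al. [19] proved high-probability bounds of order $(d\log n+\log\frac1\delta)/n$ for exp-concave ERM. Puchkin and Zhivotovskiy [17] removed the $\log n$ when the empirical risk is strongly convex and Lipschitz in a common seminorm. That class includes the generalized linear models of Gonen and Shalev-Shwartz [11]. All these bounds scale with $d$.

Effective dimension is classical in ridge regression [7]. Agarwal and Gonen [1] obtained such bounds in expectation for exp-concave generalized linear models, by relating stability to ridge leverage scores. Marteau-Ferey et al. [20] obtained them with high probability under generalized self-concordance and a bound on the trace of the Hessians. We assume none of these structures.

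For $\mu$-strongly convex, $G$-Lipschitz objectives, Nguyen-Cung and Nguyen [21], sharpening Klochkov and Zhivotovskiy [13], prove the dimension-free bound $G^2\log(1/\delta)/(\mu n)$. At our scale $\mu\asymp1/n$ it does not decay with $n$. Dewasurendra [9] and [21] also give tail lower bounds for general uniformly stable algorithms.

We take average stability and local norms from [4, 14]. Bounding tails by counting subsets of a sample is familiar from randomized geometry and scenario optimization [8, 6]. Our lower bound, in which the minimizer encodes the sample, draws on the constructions of [18, 10, 5].

## 2 Setup and Main Results

The goal is to minimize $F(w)=\mathbb E[f(w,Z)]$ over a compact convex set $\mathcal W\subseteq\mathbb R^d$. Let $w^\star$ be a minimizer. Passing to the affine hull, we may assume that $\mathcal W$ has nonempty interior. Norms are Euclidean, $\|u\|_M^2=u^\mathsf TMu$, and $c,c_0,c_1$ are absolute constants, of which $c$ may change between occurrences.

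Each $f(\cdot,z)$ is $\alpha$-exp-concave and $\beta$-smooth on $\mathcal W$: the function $e^{-\alpha f(\cdot,z)}$ is concave and $\nabla f(\cdot,z)$ is $\beta$-Lipschitz. The regularizer $R$ is continuous and $1$-strongly convex, with $|R(w)-R(w')|\le B$ on $\mathcal W$. Let $C$ be a bound on $|\nabla f(w,z)\cdot(w'-w)|$ over all $w,w',z$, and put
$$\frac1\sigma=\frac1\alpha+C .$$
In [14], $C$ bounds the oscillation of $f$. We bound the linear term instead, as in Hazan et al. [12]. This excludes no loss, since $C=\sqrt{8\beta B/\alpha}$ is always valid (Lemma 6).

Given an i.i.d. sample $z_1,\dots,z_n$ and $\lambda>0$, the regularized ERM and its population counterpart are
$$\widehat w=\arg\min_{w\in\mathcal W}\Big\{\frac1n\sum_{i=1}^nf(w,z_i)+\frac\lambda nR(w)\Big\},\qquad w^\circ=\arg\min_{w\in\mathcal W}\Big\{F(w)+\frac\lambda nR(w)\Big\}.$$
The estimator of [14] is the case $\lambda=1$. The effective dimension is
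$$d_\lambda=\operatorname{tr}\Big(\Sigma\big(\Sigma+\tfrac{\lambda}{\sigma n}I\big)^{-1}\Big),\qquad \Sigma=\mathbb E\big[\nabla f(w^\circ,Z)\nabla f(w^\circ,Z)^\mathsf T\big].$$
It satisfies $d_\lambda\le\operatorname{rank}\Sigma\le d$.

**Theorem 1.** *Let $\lambda>0$ and $\delta\in(0,1)$, and put $\kappa=\beta/\lambda$ and $k=\lceil\log(3/\delta)\rceil$. With probability at least $1-\delta$,*
$$F(\widehat w)-F(w^\star)\le\frac{c}{\sigma n}\Big(d_\lambda+k+\kappa k\min\big\{d+k,\ (1+\kappa)(d_\lambda+k)\big\}\Big)+\frac{\lambda B}{n}.$$

For $\lambda=1$ and fixed $\sigma,\beta,B$, the rate is $O(k(d_\lambda+k)/n)$ at every confidence level and in every dimension. Slightly stronger regularization makes it additive. Let $d^\star_\lambda$ be defined like $d_\lambda$, with $w^\star$ in place of $w^\circ$.

**Corollary 2.** *If $\lambda\ge\beta k$, then with probability at least $1-\delta$,*
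$$F(\widehat w)-F(w^\star)\le c\Big(\frac{\min\{d_\lambda,d^\star_\lambda\}+k}{\sigma n}+\frac{\lambda B}{n}\Big).$$

For example, suppose the $j$-th eigenvalue of the gradient second-moment matrix at $w^\star$ is at most $j^{-a}$, with $a>1$. Then $\lambda=n^{1/(a+1)}+\beta k$ gives the rate $O(n^{-a/(a+1)}+k/n)$, whatever $d$ is. With no assumption on the spectrum, $\lambda=\beta k$ gives $O((d+\log\frac1\delta)/n)$ for the whole class of losses in [14].

Our different definition of $C$ costs nothing in expectation, because the argument of [14] can be run without it.

**Proposition 3.** *For every $\lambda>0$, we have $\mathbb E[F(\widehat w)]-F(w^\star)\le 9(1+\kappa)d/(\alpha n)+\lambda B/n$.*

For $\lambda=1\le\beta$ this is at most $18\beta d/(\alpha n)+B/n$, compared with $24\beta d/(\alpha n)+100Cd/n+B/n$ in [14].

### 2.1 Results for the Squared Loss

The extra factor $\kappa k$ in Theorem 1 is needed already for the losses $\frac12\|Xw-b\|^2$, where an instance is a matrix and a vector $(X,b)$.

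**Theorem 4.** *Let $\lambda\ge1$, and let $m\ge2$, $L\ge64\lambda$ and $n\ge3Lm$ be integers. In each case below there is a squared-loss problem over a polytope, with $R(w)=\frac12\|w\|^2$, $\alpha=\frac19$, $\beta=2$, $C=3$ and $\lambda B\le m$, for which*
$$F(\widehat w)-F(w^\star)\ge\frac{Lm}{256\lambda n}\tag{1}$$
*holds with the stated probability.*

*(a) We have $d_\lambda\le m$, and the probability is at least $m^{-4L}$.*

*(b) For $\lambda=1$: we have $d_\lambda\le1$, and the probability is at least $e^{-80m}m^{-4L}$.*

In (a), taking $\log\frac1\delta\asymp L\log m$ makes (1) of order $\kappa\,m\log\frac1\delta/(n\log m)$. So for $\lambda\ge\beta$, the term $\kappa k d_\lambda$ in Theorem 1 is sharp up to a factor $\log d_\lambda$. Taking also $m\asymp\log\frac1\delta$ shows that the conclusion of Corollary 2 requires $\lambda/\beta=\Omega(\log\frac1\delta/\log\log\frac1\delta)$.

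In (b), taking $m\asymp L\log m\asymp\log\frac1\delta$ gives excess loss of order $\log^2\frac1\delta/(n\log\log\frac1\delta)$, although $\Sigma$ has rank one.

## 3 Proof of Theorem 1

We first reduce the theorem to a deterministic statement about leave-$k$-out stability, and then prove that statement. Write $f_i=f(\cdot,z_i)$ and $g_i=\nabla f_i(w^\circ)$. Define
$$\ell(w,z)=\sigma\Big(f(w,z)-f(w^\circ,z)-\nabla f(w^\circ,z)\cdot(w-w^\circ)+\frac1{2\beta}\|\nabla f(w,z)-\nabla f(w^\circ,z)\|^2\Big),$$
$$r(w)=\sigma\big(n\nabla F(w^\circ)\cdot(w-w^\circ)+\lambda R(w)-\lambda R(w^\circ)\big).$$
By convexity $\ell\ge0$. Let $\ell_i=\ell(\cdot,z_i)$ and $\bar\ell(w)=\mathbb E[\ell(w,Z)]$.

Fix a large constant $c_0\ge4$, and set
$$Q=c_0(d_\lambda+k),\qquad D=\min\{d,\,4(1+\kappa)Q\}.$$
Let $\Pi$ project onto the span of the eigenvectors of $\Sigma$ with eigenvalue below $\lambda/(\sigma n)$. Call a set $S$ of $n$ indices *typical* if
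$$\sup_{u\in\mathcal W-w^\circ}\Big\{2\sigma\Big(n\nabla F(w^\circ)-\sum_{i\in S}g_i\Big)\cdot u-\frac{\sigma^2}2\sum_{i\in S}(g_i\cdot u)^2-\frac{\sigma\lambda}2\|u\|^2\Big\}\le Q\tag{2}$$
and
$$\sum_{i\in S}\min\Big\{1,\frac\sigma\lambda\|\Pi g_i\|^2\Big\}\le Q.\tag{3}$$
Both conditions involve only the gradients at $w^\circ$.

Now take $n+k$ instances. For $A\subseteq[n+k]$, let $\widehat w_A$ minimize $\sum_{i\notin A}f_i+\lambda R$ over $\mathcal W$. Let $\mathcal J$ be the family of $k$-subsets of $[n+k]$ whose complement is typical.

**Theorem 5** (average leave-$k$-out stability). *For any $z_1,\dots,z_{n+k}$,*
$$\sum_{J\in\mathcal J}\prod_{j\in J}\ell_j(\widehat w_J)\le\Lambda^k,\qquad\text{where }\ \Lambda=c\Big(\frac Qk+\kappa(D+k)\Big).$$

We derive the main theorem from this, using Lemmas 7 and 8 below.

*Proof of Theorem 1.* Extend the sample by $k$ independent instances and let $J^*=\{n+1,\dots,n+k\}$, so that $\widehat w=\widehat w_{J^*}$. By independence, exchangeability and Theorem 5,
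$$\mathbb E\big[\bar\ell(\widehat w)^k\,\mathbf 1\{J^*\in\mathcal J\}\big]=\mathbb E\Big[\mathbf 1\{J^*\in\mathcal J\}\prod_{j\in J^*}\ell_j(\widehat w_{J^*})\Big]\le\binom{n+k}k^{-1}\Lambda^k\le\Big(\frac{k\Lambda}n\Big)^k.$$
By Markov's inequality and Lemma 7, with probability at least $1-3e^{-k}\ge1-\delta$ the set $[n]$ is typical and $n\bar\ell(\widehat w)\le ek\Lambda$. On this event Lemma 8(i), with $A=J=J^*$, gives $r(\widehat w)\le2Q$. Hence
$$\sigma\big(nF(\widehat w)+\lambda R(\widehat w)-nF(w^\circ)-\lambda R(w^\circ)\big)\le n\bar\ell(\widehat w)+r(\widehat w)\le ek\Lambda+2Q.$$
Since $w^\circ$ minimizes $nF+\lambda R$, we may replace it by $w^\star$ on the left. Using $R(w^\star)-R(\widehat w)\le B$ and substituting $\Lambda$, $Q$ and $D$ completes the proof. $\square$

### 3.1 Local Norms and Stability

We begin with some elementary facts. The first is a form of Lemma 3 of [12]. Let
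$$s_i(w)=\sigma(\nabla f_i(w)-g_i)\cdot(w-w^\circ).$$

**Lemma 6.** *Let $w,w'\in\mathcal W$, $\Delta=w'-w$ and $x=\nabla f_i(w)\cdot\Delta$. Then:*

*(i) $\alpha x<1$, and $f_i(w')-f_i(w)-x\ge\dfrac{\alpha x^2}{2(1+\alpha|x|)}\ge\dfrac\sigma2x^2$.*

*(ii) $|x|\le\sqrt{8\beta B/\alpha}$.*

*(iii) $\|\nabla f_i(w')-\nabla f_i(w)\|^2\le\beta\,(\nabla f_i(w')-\nabla f_i(w))\cdot\Delta$.*

*(iv) $s_i(w)\ge\frac{\sigma^2}2(g_i\cdot(w-w^\circ))^2$ and $\ell_i(w)\le\frac32s_i(w)\le3$.*

*(v) $\ell_i(w')\le3\ell_i(w)+2\sigma\beta\|\Delta\|^2$.*

*Proof.* (i) Concavity gives $e^{-\alpha(f_i(w')-f_i(w))}\le1-\alpha x$. For $t<1$ we have $-\log(1-t)-t=\int_0^t\frac{v}{1-v}\,dv\ge\frac{t^2}{2(1+|t|)}$.

(ii) Smoothness bounds $f_i(w')-f_i(w)-x$ by $\frac\beta2\|\Delta\|^2$. Letting $\Delta\to0$ in (i) gives $\|\nabla f_i(w)\|^2\le\beta/\alpha$ in the interior, and hence everywhere. Strong convexity of $R$ at the midpoint gives $\|\Delta\|^2\le8B$.

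(iii) For a twice continuously differentiable function, the gradient difference equals $H\Delta$, where $H$ is the average Hessian on the segment, and $H^2\preceq\beta H$. Mollification extends the claim to $f_i$ at interior points, and continuity extends it to $\mathcal W$.

(iv) By convexity, $s_i(w)\ge\sigma(f_i(w)-f_i(w^\circ)-g_i\cdot(w-w^\circ))$. Now use (i), (iii) and $s_i\le2\sigma C\le2$.

(v) Put $v=\nabla f_i(w)-g_i$. Then $f_i(w')-f_i(w)-g_i\cdot\Delta\le v\cdot\Delta+\frac\beta2\|\Delta\|^2\le\frac1{2\beta}\|v\|^2+\beta\|\Delta\|^2$. Also $\frac1{2\beta}\|\nabla f_i(w')-g_i\|^2\le\frac1\beta\|v\|^2+\beta\|\Delta\|^2$. Add the two bounds. $\square$

We use two further facts. First, $\widehat w_A$ remains the minimizer when the losses are linearized at $\widehat w_A$. The linearized objective is $\lambda$-strongly convex, so for all $w\in\mathcal W$,
$$\sum_{i\notin A}\nabla f_i(\widehat w_A)\cdot(w-\widehat w_A)+\lambda R(w)-\lambda R(\widehat w_A)\ge\frac\lambda2\|w-\widehat w_A\|^2.\tag{4}$$
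The same argument at $w^\circ$ gives $r(w)\ge\frac{\sigma\lambda}2\|w-w^\circ\|^2$.

Second, let $H\succeq0$, $\gamma>0$, and let $P$ project onto the orthogonal complement of a subspace $E$. The matrix $H(H+\gamma I)^{-1}$ is dominated by both $I$ and $H/\gamma$, so
$$\operatorname{tr}\big(H(H+\gamma I)^{-1}\big)\le\dim E+\operatorname{tr}(PH)/\gamma.\tag{5}$$
Conversely, the definition of $d_\lambda$ gives
$$\dim\ker\Pi\le2d_\lambda,\qquad\frac{\sigma n}\lambda\operatorname{tr}(\Pi\Sigma)\le2d_\lambda.\tag{6}$$

**Lemma 7.** *An i.i.d. sample of size $n$ is typical with probability at least $1-2e^{-k}$.*

*Proof.* By (6), the sum in (3) has mean at most $2d_\lambda$. By Chernoff's bound it exceeds $2(e-1)d_\lambda+k\le Q$ with probability at most $e^{-k}$.

For (2), let $\phi(t)=2t+t^2/2$ and $K=n\sigma^2\Sigma+\sigma\lambda I$. The expression in braces equals
$$\sum_{i=1}^n\big(\mathbb E\,\phi(\sigma g_i\cdot u)-\phi(\sigma g_i\cdot u)\big)-\tfrac12\|u\|_K^2.$$
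Let $\Xi$ be the supremum of the sum over $u\in\mathcal W-w^\circ$ with $\|u\|_K^2\le2Q$. We have $|\sigma g_i\cdot u|\le1$, and $\phi$ is $3$-Lipschitz on $[-1,1]$. Symmetrization and contraction [2, Chapter 11] give
$$\mathbb E\,\Xi\le6\sqrt{2Q\,n\sigma^2\operatorname{tr}(K^{-1}\Sigma)}=6\sqrt{2Qd_\lambda}.$$

Bousquet's inequality [3] applies to a supremum of centered i.i.d. sums, each of variance at most $v$ and with terms bounded by $b$. It gives $\Xi\le2\mathbb E\,\Xi+\sqrt{2vk}+2bk$ with probability at least $1-e^{-k}$. Here $b=4$ and $v=18Q$, so $\Xi<Q$ on this event if $c_0$ is large enough.

The expression in braces is concave in $u$ and vanishes at $0$. When $\Xi<Q$, it is less than $Q$ inside the ellipsoid and negative on its boundary. By concavity it is negative outside as well, which proves (2). $\square$

The next lemma describes the effect of discarding a set $J$ when a subset $A$ of it has already been discarded. Given $A$, define for $i\notin A$
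$$h_i=\nabla f_i(\widehat w_A),\qquad M=\lambda I+\sigma\sum_{i\notin A}h_ih_i^\mathsf T,\qquad b_i=\sqrt\sigma\,M^{-1/2}h_i,$$
and for a set $J'$ of such indices let
$$\omega(J')=\max_{\|u\|\le1}\sum_{j\in J'}(b_j\cdot u)_+.\tag{7}$$
The vectors $b_i$ depend on $A$ but not on $J$.

**Lemma 8.** *Let $A\subseteq J\in\mathcal J$. Then:*

*(i) $\sum_{i\notin A}s_i(\widehat w_A)+r(\widehat w_A)\le2Q$.*

*(ii) $\sum_{i\notin A}b_ib_i^\mathsf T\preceq I$ and $\sum_{i\notin A}\|b_i\|^2\le D$.*

*(iii) $\sigma\lambda\|\widehat w_J-\widehat w_A\|^2\le9\,\omega(J\setminus A)^2$.*

*Proof.* Let $S=[n+k]\setminus J$, which is typical.

(i) Write $\mathcal E$ for the left side, and let $u=\widehat w_A-w^\circ$. By (4) with $w=w^\circ$,
$$\mathcal E\le\sigma\Big(n\nabla F(w^\circ)-\sum_{i\notin A}g_i\Big)\cdot u.$$
By Lemma 6(iv) and the lower bound on $r$,
$$\mathcal E\ge\frac{\sigma^2}2\sum_{i\notin A}(g_i\cdot u)^2+\frac{\sigma\lambda}2\|u\|^2.$$
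Subtract the second inequality from twice the first. Each index in $J\setminus A$ contributes a term $-2t-t^2/2\le2$, and the remaining terms are bounded by (2). Thus $\mathcal E\le Q+2k\le2Q$.

(ii) The matrix bound is immediate, and it implies $\sum\|b_i\|^2\le d$. For the other bound, apply (5) with $H=\sum_{i\notin A}h_ih_i^\mathsf T$ and $\gamma=\lambda/\sigma$. Let $E$ be spanned by $\ker\Pi$, the $h_j$ with $j\in J\setminus A$, and the $g_i$ with $i\in S$ and $\sigma\|\Pi g_i\|^2>\lambda$. For $i\in S$, Lemma 6(iii) gives
$$\operatorname{dist}(h_i,E)^2\le2\operatorname{dist}(g_i,E)^2+2\beta s_i(\widehat w_A)/\sigma.$$
Using (6), (3) and part (i), we get $\sum\|b_i\|^2\le2d_\lambda+k+2Q+4\kappa Q\le4(1+\kappa)Q$.

(iii) Let $\Delta=\widehat w_J-\widehat w_A$. The objective $\sum_{i\in S}f_i+\lambda R$ is no larger at $\widehat w_J$ than at $\widehat w_A$. Together with Lemma 6(i) and (4), this gives
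$$\sum_{j\in J\setminus A}h_j\cdot\Delta\ge\frac\sigma2\sum_{i\in S}(h_i\cdot\Delta)^2+\frac\lambda2\|\Delta\|^2.$$
Add $\frac\sigma2\sum_{j\in J\setminus A}(h_j\cdot\Delta)^2$ to both sides. Since $x+\frac\sigma2x^2\le\frac32x_+$ when $\sigma|x|\le1$,
$$\|\Delta\|_M^2\le3\sum_{j\in J\setminus A}(h_j\cdot\Delta)_+\le3\sigma^{-1/2}\,\omega(J\setminus A)\,\|\Delta\|_M.$$
The claim follows from $M\succeq\lambda I$. $\square$

### 3.2 Counting Influential Subsets

We now show that sets with large $\omega$ are rare, at all scales simultaneously. Treating the scales together is what avoids a factor $\log n$. The tool is the following theorem.

**Theorem 9** (Park and Pham [16], Theorem 1.2). *There is an absolute constant $L_0$ with the following property. Let $\mathcal X$ be a finite set, and let $\mathcal X_p$ contain each element independently with probability $p\in(0,1)$. Let $\Psi(Y)=\sup_\theta\sum_{x\in Y}\theta_x$, where $\theta$ ranges over a family of nonnegative vectors, and suppose $0<\mathbb E\,\Psi(\mathcal X_p)<\infty$. Then there is a family $\mathcal G$ of subsets of $\mathcal X$ with $\sum_{G\in\mathcal G}p^{|G|}\le\frac12$, such that every $Y$ with $\Psi(Y)\ge L_0\,\mathbb E\,\Psi(\mathcal X_p)$ contains a member of $\mathcal G$.*

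**Lemma 10.** *Let $b_1,\dots,b_N$ satisfy $\sum b_ib_i^\mathsf T\preceq I$ and $\sum\|b_i\|^2\le D$, and define $\omega$ by (7). Put $\Gamma=c_1(D+k)$, for a large enough constant $c_1$. There are weights $q(O)\ge0$ on the nonempty sets $O\subseteq[N]$, of total at most $1$, such that every $J$ with $|J|\le k$ and $\omega(J)>0$ satisfies*
$$\sum_{\emptyset\ne O\subseteq J}q(O)\Big(\frac\Gamma{\omega(J)^2}\Big)^{|O|}\ge1.$$

*Proof.* We may assume that such a $J$ exists. By Cauchy–Schwarz, $\omega(J)\le\sqrt k$. Let $a_t=2^{-t}\sqrt k$ for $t=1,\dots,t_0$, where $t_0$ is large enough that each such $\omega(J)$ lies in some interval $(a_t,2a_t]$. For a small constant $\varepsilon\in(0,1)$, set $p_t=\varepsilon a_t^2/(D+k)$ and $p=p_{t_0}$.

For each scale $t$ and each $i\in[N]$, put $p_t/p=4^{t_0-t}$ copies of the pair $(i,t)$ into $\mathcal X$. For $Y\subseteq\mathcal X$, let $Y_t$ be the set of $i$ such that $Y$ contains a copy of $(i,t)$. Define
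$$\Psi_t(O)=\max_{\|u\|\le1}\sum_{i\in O}\Big(\frac{b_i\cdot u}{a_t}-\frac1{2k}\Big)_+,\qquad\Psi(Y)=\max_t\Psi_t(Y_t).$$
This $\Psi$ has the form required by Theorem 9: a vector $\theta$ is specified by $t$, $u$ and one copy of $(i,t)$ for each $i$.

We claim that $\mathbb E\,\Psi(\mathcal X_p)\le c\sqrt\varepsilon$. Let $Y=\mathcal X_p$, so that $Y_t$ contains each index independently with probability at most $p_t$. The inequality $(x-\frac1{2k})_+\le kx^2/2$ bounds the mean of each sum, and symmetrization and contraction bound the fluctuations. Hence
$$\mathbb E\,\Psi_t(Y_t)\le\frac{kp_t}{2a_t^2}+\frac{2\sqrt{p_tD}}{a_t}\le3\sqrt\varepsilon=:\mu.$$

To handle the maximum over $t$, order the indices so that $\|b_i\|$ is nondecreasing. If $j$ is the largest element of $Y_t$, then
$$\Psi_t(Y_t)\le v+\Xi,\qquad\text{where } v=\|b_j\|/a_t\ \text{ and }\ \Xi=\Psi_t(Y_t\cap[j-1]).$$
If $b_j=0$ then $\Psi_t(Y_t)=0$, so we consider only $b_j\ne0$. The variable $\Xi$ is independent of the event $\{j\in Y_t\}$ and has mean at most $\mu$. It is a supremum of sums of independent terms in $[0,v]$, so the self-bounding inequality [2, Theorem 6.12] gives $\mathbb E\,e^{\Xi/v}\le e^{(e-1)\mu/v}$. Thus $\mathbb P(v+\Xi>2\mu+x)\le e^{1-x/v}$ for $x>0$. Summing over $j$ and $t$,
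$$\mathbb P\big(\Psi(Y)>2\mu+x\big)\le\sum_{j,t}\frac{\varepsilon a_t^2}{D+k}\,e^{1-xa_t/\|b_j\|}\le\frac{c\,\varepsilon}{D+k}\sum_j\frac{\|b_j\|^2}{x^2}\le\frac{c\,\varepsilon}{x^2}.$$
The middle step holds because the sum of $s^2e^{-s}$ along any geometric progression of ratio $2$ is bounded by a constant. Integrating over $x$ proves the claim.

Fix $\varepsilon$ so that $L_0\,\mathbb E\,\Psi(\mathcal X_p)\le\frac12$, and take $\mathcal G$ from Theorem 9. Its weight bound implies $\emptyset\notin\mathcal G$. Let $q(O)$ be the sum of $p^{|G|}$ over those $G\in\mathcal G$ that the index map $\mathcal X\to[N]$ sends bijectively onto $O$. These weights total at most $\frac12$.

Now let $|J|\le k$ and $\omega(J)\in(a_t,2a_t]$, so that $\Psi_t(J)\ge\frac12$. Choose one copy of $(j,t)$ uniformly and independently for each $j\in J$. The chosen set always contains a member of $\mathcal G$. A given $G$ can be contained in it only if $G$ maps bijectively onto a subset of $J$, and the probability is then at most $(p/p_t)^{|G|}$. Therefore $1\le\sum_{O\subseteq J}q(O)p_t^{-|O|}$. Finally, $1/p_t\le4(D+k)/(\varepsilon\,\omega(J)^2)$, so $c_1=4/\varepsilon$ suffices. $\square$

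### 3.3 Average Stability Analysis

We discard the elements of $J$ a few at a time. At each stage there are two possibilities. Either some remaining element of $J$ already has a large loss at the current minimizer, or all the remaining held-out losses are bounded by the movement of the minimizer. Lemma 8(i) limits the first possibility and Lemma 10 limits the second.

*Proof of Theorem 5.* Define $\eta$ by $1/\eta=Q/k+18\kappa\Gamma$. For disjoint $A,V\subseteq[n+k]$ with $|A|\le k$, put
$$T(A,V)=\sum_{\substack{J\in\mathcal J\\A\subseteq J\subseteq A\cup V}}\ \prod_{j\in J\setminus A}\frac{\eta\,\ell_j(\widehat w_J)}{11}\ \prod_{i\in V}\frac1{1+6\eta\,\ell_i(\widehat w_J)}.$$
We prove $T(A,V)\le1$ by downward induction on $|A|$. If $|A|=k$, the sum has at most one term, and that term is at most $1$.

Let $|A|<k$, and assume the sum is nonempty. By Lemma 8(ii), Lemma 10 applies to the vectors $b_i$ associated with $A$. Let $q$ be the resulting weights. Write $y_i=\ell_i(\widehat w_A)$, and for each $J$ in the sum let $\epsilon_J=18\kappa\,\omega(J\setminus A)^2$. Lemma 6(v) and Lemma 8(iii) give, for every $i$,
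$$\ell_i(\widehat w_J)\le3y_i+\epsilon_J,\qquad y_i\le3\ell_i(\widehat w_J)+\epsilon_J.\tag{8}$$
Order $V$ so that $y_i$ is nonincreasing, and let $j(J)$ be the first element of $J\setminus A$ in this order. We split the sum into two parts.

*Sets with $y_{j(J)}\ge2\epsilon_J$.* Let $j=j(J)$. By (8), $\ell_j(\widehat w_J)\le\frac72y_j$. Every $i\in V$ up to and including $j$ has $y_i\ge2\epsilon_J$, so (8) gives $6\ell_i(\widehat w_J)\ge y_i$. The other elements of $J\setminus A$ lie in the set $V_{>j}$ of elements after $j$. These sets therefore contribute at most
$$\frac7{22}\sum_{j\in V}\Big(\eta y_j\prod_{i\in V,\,i\le j}\frac1{1+\eta y_i}\Big)\,T(A\cup\{j\},V_{>j})\le\frac7{22}.$$
Here we used the induction hypothesis, and the fact that the terms in parentheses telescope to at most $1$.

*Sets with $y_{j(J)}<2\epsilon_J$.* Now $\omega(J\setminus A)>0$, and (8) gives $\ell_j(\widehat w_J)\le7\epsilon_J$ for all $j\in J\setminus A$. Since $18\kappa\Gamma\eta\le1$, each such $j$ satisfies
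$$\frac{\eta\,\ell_j(\widehat w_J)}{11}\cdot\frac\Gamma{\omega(J\setminus A)^2}\le\frac7{11}.$$
Multiply the term of $J$ by the sum in Lemma 10 for the set $J\setminus A$, which is at least $1$. Apply the last display to each $j\in O$, and bound the factors $(1+6\eta\ell_j(\widehat w_J))^{-1}$ for $j\in O$ by $1$. Exchanging the order of summation, these sets contribute at most
$$\sum_{\substack{\emptyset\ne O\subseteq V\\|O|\le k-|A|}}q(O)\Big(\frac7{11}\Big)^{|O|}\,T(A\cup O,V\setminus O)\le\frac7{11}.$$

Since $\frac7{22}+\frac7{11}<1$, the induction is complete.

Finally, let $J\in\mathcal J$. Lemma 6(iv) and Lemma 8(i) with $A=J$ give $\sum_{i=1}^{n+k}\ell_i(\widehat w_J)\le3Q+3k\le4Q$. Hence $\prod_i(1+6\eta\,\ell_i(\widehat w_J))\le e^{24\eta Q}\le e^{24k}$. The inequality $T(\emptyset,[n+k])\le1$ now bounds the sum in the theorem by $(11e^{24}/\eta)^k$. $\square$

### 3.4 Proofs of Corollary 2 and Proposition 3

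*Proof of Corollary 2.* Since $\kappa k\le1$, Theorem 1 gives the bound with $d_\lambda$. Next, $r(w^\star)\ge0$ gives $\nabla F(w^\circ)\cdot(w^\circ-w^\star)\le\lambda B/n$, and optimality gives $\nabla F(w^\star)\cdot(w^\circ-w^\star)\ge0$. By Lemma 6(iii),
$$\mathbb E\|\nabla f(w^\circ,Z)-\nabla f(w^\star,Z)\|^2\le\beta\lambda B/n.$$
Apply (5) to $\Sigma$ with $\gamma=\lambda/(\sigma n)$. Take $E$ to be spanned by the eigenvectors of the second-moment matrix at $w^\star$ whose eigenvalues are at least $\gamma$. The analogue of (6) at $w^\star$ then yields $d_\lambda\le6d^\star_\lambda+2\sigma\beta B$. As $\beta\le\lambda$, the bound with $d^\star_\lambda$ follows. $\square$

*Proof of Proposition 3.* Take $n+1$ instances. Let $v=\widehat w_\emptyset$, $h_i=\nabla f_i(v)$ and $K=\alpha\lambda I+\alpha^2\sum_ih_ih_i^\mathsf T$. Fix $j$, and put $\Delta=\widehat w_{\{j\}}-v$ and $x_i=\alpha h_i\cdot\Delta$. Arguing as in Lemma 8(iii), with the sharper inequality of Lemma 6(i),
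$$1>x_j\ge\sum_{i\ne j}\frac{x_i^2}{2(1+|x_i|)}+\frac{\alpha\lambda}2\|\Delta\|^2.$$
This forces $|x_i|\le3$ for all $i$, and hence $\|\Delta\|_K^2\le8x_j+x_j^2\le9x_j$. By Cauchy–Schwarz, $x_j\le9\tau_j$, where $\tau_j=\alpha^2h_j^\mathsf TK^{-1}h_j$. Smoothness gives
$$f_j(\widehat w_{\{j\}})-f_j(v)\le\frac{x_j}\alpha+\frac\beta2\|\Delta\|^2\le\frac{9(1+\kappa)\tau_j}\alpha.$$
Sum over $j$, using $\sum_j\tau_j\le d$ and $\sum_jf_j(v)\le\sum_jf_j(w^\star)+\lambda B$. Taking expectations finishes the proof, since $\mathbb E f_j(\widehat w_{\{j\}})=\mathbb E F(\widehat w)$. $\square$

## 4 Proof of Theorem 4

The domain has one vertex for each word of an error-correcting code. When the set of observed instances is a codeword, ERM selects the corresponding vertex, which incurs a loss on every unobserved instance. Set
$$N=Lm,\qquad\gamma=\sqrt{\lambda/L}\le\tfrac18,\qquad\theta=\frac\gamma{4\lambda},\qquad\rho^2=\frac1{8\lambda}.$$

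**The distributions.** In case (a), each $a\in[N]$ has probability $1/n$. In case (b), two further instances $+$ and $-$ have probability $\pi=40m/n\le\frac12$ each, and each $a\in[N]$ has probability $(1-\pi)/n$. In both cases the remaining mass, which is nonnegative as $n\ge3N$, goes to an instance with zero loss.

In case (b) we condition throughout on the absence of $-$ from the sample. This event has probability $(1-\pi)^n\ge e^{-80m}$. Given it, the sample is i.i.d. and each $a\in[N]$ again has probability $1/n$.

Let $\nu_a$ count the occurrences of $a$, and let $O=\{a\in[N]:\nu_a>0\}$. The mean of $|O|$ lies in $[0.63N,0.75N]$. Its variance is at most $N/4$, since the occupancy indicators are negatively correlated. By Chebyshev's and Markov's inequalities, each of the following fails with probability at most $\frac18$:
$$\frac N2\le|O|\le\frac{7N}8,\qquad\sum_{a\in[N]}\nu_a\le8N,\qquad\nu_+\ge10m\ \text{ (case (b) only)}.\tag{9}$$

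**The code.** Greedily color the subsets of $[N]$ so that distinct sets of the same color have Hamming distance at least $2L$. This takes at most $\sum_{i<2L}\binom Ni\le(em/2)^{2L}\le m^{3L}$ colors. Splitting each color by cardinality gives at most $(N+1)m^{3L}\le m^{4L}/2$ classes.

Hence there is a class $\mathcal C$ such that, with probability at least $m^{-4L}$, (9) holds and $O\in\mathcal C$. We work on this event. Distinct $G,G'\in\mathcal C$ have equal size, so $|G\setminus G'|\ge L$.

**Case (a).** Write $w=(x,y)\in\mathbb R^N\times\mathbb R^{\mathcal C}$. Let $\mathcal W$ be the convex hull of $0$ and the points $v_G=(\theta\mathbf 1_G,\rho e_G)$ for $G\in\mathcal C$, and let
$$f(w,a)=\tfrac12(x_a-\gamma)^2+\tfrac12\sum_{G\in\mathcal C:\,a\notin G}y_G^2.$$
Consider the gradient of $\Phi=\sum_if_i+\lambda R$ at $v_O$. Its $x_a$-coordinate is $-\nu_a(\gamma-\theta)+\lambda\theta\le-\gamma/2$ for $a\in O$, and is zero for $a\notin O$. Its $y$-part is $\lambda\rho e_O$. Every other vertex $v$, including $0$, has $y_O=0$ and has $x_a=0$ for at least $L$ indices $a\in O$. Thus
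$$\nabla\Phi(v_O)\cdot(v-v_O)\ge\tfrac12L\theta\gamma-\lambda\rho^2=0,\tag{10}$$
and so $\widehat w=v_O$. At least $N/8$ instances are unobserved, so
$$n\big(F(v_O)-F(0)\big)\ge\frac{N\rho^2}{16}-N\gamma\theta=\frac{Lm}{128\lambda}-\frac m4\ge\frac{Lm}{256\lambda}.$$

Also $\lambda\|v_G\|^2\le m/16+1/8$, which gives $\lambda B\le m$. Finally, $\|\nabla f\|^2=2f$, and $F(w^\circ)\le F(0)$ because $0$ minimizes $R$. Therefore
$$d_\lambda\le\frac{\sigma n}\lambda\operatorname{tr}\Sigma\le\frac{\sigma N\gamma^2}\lambda\le m.$$

**Case (b).** Here $\lambda=1$. Add a coordinate $s$, let $v_G=(1,\theta\mathbf 1_G,\rho e_G)$, and again let $\mathcal W$ be the convex hull of $0$ and these points. In $f(w,a)$ replace $\gamma$ by $\gamma s$, and let $f(w,\pm)=\frac12(s\mp2)^2$. Then
$$F(w)-F(0)=\pi s^2+\frac{1-\pi}n\sum_{a\in[N]}f(w,a),$$
so $w^\star=w^\circ=0$. At $0$ only the instances $\pm$ have nonzero gradients, and these are parallel. Hence $d_\lambda\le1$. Also $\|v_G\|^2\le9/8+m/16$, so $B\le m$.

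Inequality (10) still holds for the vertices $v_G$, since they all have $s=1$. For the vertex $0$, (9) gives
$$\nabla\Phi(v_O)\cdot v_O=(\gamma-\theta)^2\sum_{a\in[N]}\nu_a-\nu_++\|v_O\|^2\le8m-10m+\frac98+\frac m{16}<0.$$
So again $\widehat w=v_O$, and $n(F(v_O)-F(0))\ge(1-\pi)N\rho^2/16\ge Lm/256$.

**The constants.** In both cases each loss has the form $\frac12\|Xw-b\|^2$, where $\|X\|_{\mathrm{op}}^2\le2$, and on $\mathcal W$ we have $\|Xw-b\|\le3$ and $\|X(w-w')\|\le1$. This gives $\beta=2$, $\alpha=\frac19$ and $C=3$. Restricting to the affine hull of $\mathcal W$ increases neither the trace nor the rank of $\Sigma$. $\square$

## 5 Conclusions and Open Problems

For smooth exp-concave losses, regularized ERM attains a fast rate with high probability, governed by the effective dimension of the gradients at one point. With regularization of order $1/n$, the price of confidence is multiplicative. With regularization of order $\log(1/\delta)/n$, it is additive.

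Two gaps remain. Our upper and lower bounds differ by a factor $\log(d_\lambda+\log\frac1\delta)$, which comes from the density of the code in Section 4. Also, for $\lambda\ll\beta$ the dimension-free bound in Theorem 1 is quadratic in $\beta/\lambda$, and we do not know whether this is necessary.
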